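# Sharp cost ratios between routing sets for robust network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of a network that must carry every demand vector of a convex uncertainty set depends on the routings allowed. For directed networks with non-negative costs, we determine the worst-case cost ratio for every ordered pair among static routing and the six routing sets compared by Poss. Two routing templates separated by a hyperplane cost at most 3/2 times as much as two templates on an arbitrary cover, and this constant is best possible. In particular, the equality of these costs stated in Poss's preprint fails. Against covers with $r$ templates, the sharp constant is $\gamma_r=(\frac12+o(1))\ln^2 r$. It is approached within any $\varepsilon>0$ even if the two half-spaces are replaced by any number of regions, each with its own affine or volume routing, provided each region is defined by at most $c(r,\varepsilon)$ times as many inequalities as there are arcs. For explicitly given polytopes, static routing is a polynomial 3/2-approximation for both two-template problems, and under the Unique Games Conjecture any smaller constant is $\mathcal{NP}$-hard to achieve. We also obtain a sharp factor 2 between the two simplified volume routings.

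**Keywords:** Robust optimization; Network design; Routing template; Finite adaptability; Worst-case ratio.

## 1 Introduction

In robust network design, capacities are bought before the demand is known, and flows are chosen afterwards. Unrestricted, or dynamic, routing gives the cheapest network but an intractable problem. At the other extreme, the static routing of Ben-Ameur and Kerivin [6] splits each commodity in fixed proportions, called a routing template. For a directed network with commodity set $K$ and a demand polytope, Al-Najjar et al. [1] prove that static routing costs $O(\sqrt{|K|})$ times as much as dynamic routing. This matches a lower bound of Azar et al. [3].

Several intermediate routing sets have been proposed. Ben-Ameur [5] cuts the uncertainty set by a hyperplane and gives each side a template. Scutellà [19] also uses two templates, but only asks that each demand vector be served by one of them. Ben-Ameur and Żotkiewicz [7] define volume routing and two simplifications of it, and Ouorou and Vial [14] use affine routing. Poss [15] compares these six sets. He proves inclusions among the volume and affine routings, gives examples of incomparable costs, and states as his Theorem 1 that hyperplanes and arbitrary covers always give the same cost. The abstract of the journal version [16] no longer asserts this equality. We have not seen its full text, so we claim no priority for the mere failure of the equality.

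The same distinction arises in the finite adaptability of Bertsimas and Caramanis [8]. Kedad-Sidhoum et al. [12, Example 3] give a problem with binary recourse that is solved by a cover with two convex sets but by no partition into two convex sets. Rezaei et al. [18] optimize over polyhedral partitions and observe that uncertain constraints may require additional regions. El Housni and Goyal [11] construct packing problems in which polynomially many pieces gain little over a static solution. We know of no earlier sharp bound on the cost of replacing a cover by a partition.

This paper gives such a bound for every number of templates, and turns the other comparisons of [15] into exact worst-case ratios. Section 2 defines the routing sets, and Section 2.3 lists the results. Section 3.2 treats covers and Section 3.3 treats volume routings. Section 4 supplies the examples that complete the comparison, and Section 5 lists some open questions.

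## 2 Robust network design

### 2.1 Problem formulation

An *instance* consists of a directed graph $G=(V,A)$, costs $\kappa\in\mathbb R_+^A$, a set $K$ of commodities with sources $s(k)$ and sinks $t(k)$, and a non-empty compact convex set $\mathcal D\subset\mathbb R_+^K$. A *routing* $f$ on $S\subseteq\mathcal D$ assigns to each $d\in S$ and $k\in K$ a flow $f^k(d)\in\mathbb R_+^A$ of value $d^k$ from $s(k)$ to $t(k)$. A capacity vector $x\in\mathbb R_+^A$ *supports* $S$ with $f$ if $\sum_k f^k(d)\le x$ for all $d\in S$.

For a routing set $\mathcal F'$, let $\mathcal X(\mathcal F')$ be the set of vectors $x$ that support $\mathcal D$ with a routing of $\mathcal F'$. We put

$$opt(\mathcal F')=\inf\{\kappa x : x\in\mathcal X(\mathcal F')\},\qquad \rho(\mathcal F',\mathcal F^*)=\sup\frac{opt(\mathcal F')}{opt(\mathcal F^*)},$$

where the supremum runs over all instances with $opt(\mathcal F^*)>0$.

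The *down-closure* of $S$ is $\{d: 0\le d\le d' \text{ for some } d'\in S\}$. A set equal to its down-closure is *down-closed*. We write $[n]=\{1,\dots,n\}$.

### 2.2 Routing frameworks

#### 2.2.1 Static routing

A *template* $y$ consists of a unit flow $y^k$ for each commodity. The set $\mathcal F^{\rm stat}$ contains the routings $f^k(d)=y^kd^k$. The load of arc $a$ is then

$$\ell_a(y,d)=\sum_k y^k_ad^k .$$

Given $x$, we say that $y$ *serves* $d$ if $\ell_a(y,d)\le x_a$ for all $a\in A$.

#### 2.2.2 Covers of the uncertainty set

We describe these frameworks directly by their capacity vectors. We have $x\in\mathcal X(\mathcal F^r)$ if there are $r$ templates such that every $d\in\mathcal D$ is served by at least one of them. We have $x\in\mathcal X(\mathcal F^{2|})$ if there are $\alpha\in\mathbb R^K$, $\beta\in\mathbb R$ and two templates, the first serving all $d\in\mathcal D$ with $\alpha d\le\beta$ and the second all those with $\alpha d\ge\beta$. Thus

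$$opt(\mathcal F^2)\le opt(\mathcal F^{2|})\le opt(\mathcal F^{\rm stat}).\tag{1}$$

#### 2.2.3 Volume and affine routings

Let $d^k_{\min}$ and $d^k_{\max}$ be the extreme values of $d^k$ on $\mathcal D$. Put $\theta^k=(d^k-d^k_{\min})/(d^k_{\max}-d^k_{\min})$, or $\theta^k=0$ if these values coincide. For templates $y^1,y^2$ and thresholds $h^k\ge0$, the three volume routings are

$$\begin{aligned}
\mathcal F^{\rm V}:&\quad f^k(d)=y^{1k}\min(d^k,h^k)+y^{2k}\max(d^k-h^k,0),\\
\mathcal F^{\rm VS}:&\quad f^k(d)=y^{1k}d^k_{\min}+y^{2k}(d^k-d^k_{\min}),\\
\mathcal F^{\rm VG}:&\quad f^k(d)=y^{1k}d^k_{\min}(1-\theta^k)+y^{2k}d^k_{\max}\theta^k .
\end{aligned}$$

The set $\mathcal F^{\rm aff}$ contains all routings that are affine in $d$. By [15, Lemma 3 and Theorem 2],

$$\mathcal F^{\rm stat}\subseteq\mathcal F^{\rm VS}\subseteq\mathcal F^{\rm VG}\subseteq\mathcal F^{\rm aff},\qquad \mathcal F^{\rm VS}\subseteq\mathcal F^{\rm V}.\tag{2}$$

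We call a routing *local* if each $f^k(d)$ depends only on $d^k$. Static routings and all three kinds of volume routings are local.

#### 2.2.4 Piecewise routings

Our lower bound holds for a framework much larger than $\mathcal F^{2|}$. We write $x\in\mathcal X(\mathcal F^{[N]})$ if every $d\in\mathcal D$ lies in a region $R$, defined by at most $N$ linear inequalities, such that $x$ supports $\mathcal D\cap R$ with an affine or a local routing. The inequalities may be strict, the regions may overlap, and their number is not limited.

This framework contains $\mathcal F^{2|}$ when $N\ge1$, and it contains all linear decision trees of depth $N$ with a template at each leaf. It also contains the *convex partitions* into at most $N+1$ cells with one template per cell. Here the cells are closed convex sets of the same dimension as $\mathcal D$, with disjoint relative interiors and union $\mathcal D$. Each such cell is cut out of $\mathcal D$ by hyperplanes separating it from the other cells.

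The demands served by one template are defined by $|A|$ inequalities. Hence

$$\mathcal X(\mathcal F^r)\subseteq\mathcal X(\mathcal F^{[|A|]}).\tag{3}$$

### 2.3 Contributions of this paper

**(a)** For each $r\ge2$ and each fixed $N$, we have $\rho(\mathcal F^{[N]},\mathcal F^r)=\rho(\mathcal F^{\rm stat},\mathcal F^r)=\gamma_r$, where $\gamma_2=3/2$ and $\gamma_r=(\frac12+o(1))\ln^2r$. A ratio of at least $\gamma_r-\varepsilon$ persists up to $N=c(r,\varepsilon)|A|$. By (3), this range of $N$ is optimal up to the constant.

**(b)** Computing $opt(\mathcal F^2)$ or $opt(\mathcal F^{2|})$ is $\mathcal{NP}$-hard, even when $\mathcal D$ is a simplex. For explicitly given polytopes, both problems can be approximated within $3/2$. Under the Unique Games Conjecture, any smaller constant is $\mathcal{NP}$-hard to achieve.

**(c)** The ratios $\rho(\mathcal F',\mathcal F^*)$ are those of Table 1.

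| $\mathcal F'$ (row), $\mathcal F^*$ (column) | stat | $2\vert$ | 2 | VS | VG | V | aff |
|---|---|---|---|---|---|---|---|
| stat | 1 | 3/2 | 3/2 | ∞ | ∞ | ∞ | ∞ |
| $2\vert$ | 1 | 1 | 3/2 | ∞ | ∞ | ∞ | ∞ |
| 2 | 1 | 1 | 1 | ∞ | ∞ | ∞ | ∞ |
| VS | 1 | 3/2 | 3/2 | 1 | 2 | ∞ | ∞ |
| VG | 1 | 3/2 | 3/2 | 1 | 1 | ∞ | ∞ |
| V | 1 | 3/2 | 3/2 | 1 | 2 | 1 | ∞ |
| aff | 1 | 3/2 | 3/2 | 1 | 1 | ∞ | 1 |

*Table 1: Worst-case ratios. The entries equal to 1 follow from the known relations (1) and (2).*

## 3 Optimal costs

### 3.1 Methodology

We prove upper bounds through inclusions $\gamma\,\mathcal X(\mathcal F^*)\subseteq\mathcal X(\mathcal F')$, which give $opt(\mathcal F')\le\gamma\,opt(\mathcal F^*)$ for all costs at once.

For lower bounds we use *link networks*, in the spirit of Azar et al. [3]. Such a network is given by a finite set $M$ of links and a non-empty set $M(k)\subseteq M$ for each commodity. Link $a$ is an arc $(u_a,v_a)$, of cost 1 unless stated otherwise. For each $a\in M(k)$ there are arcs $(s(k),u_a)$ and $(v_a,t(k))$ of cost 0, which always receive ample capacity. All these nodes are distinct.

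A flow for $k$ is then exactly a splitting of $d^k$ among the links of $M(k)$. If two distinct paths per commodity are required, as in [15], one can add a subdivided copy of each free arc without changing any cost.

Given weights $W^k>0$, the *star vector* $d_a$ of link $a$ is defined by $d_a^k=W^k$ if $a\in M(k)$, and $d_a^k=0$ otherwise. The second part of the next lemma is the observation behind [17, Proposition 8].

**Lemma 1.** *The following holds in a link network.*

1. *If links have cost 1 and $x$ supports all star vectors with a local routing, then $\kappa x\ge\sum_kW^k$.*
2. *If $\mathcal D$ is down-closed and contains a strictly positive vector, then every affine routing on $\mathcal D$ is static.*

*Proof.* 1. Commodity $k$ uses the same flow $\phi^k$, of value $W^k$, at every $d_a$ with $a\in M(k)$. The capacity constraint of link $a$ at $d_a$ gives $x_a\ge\sum_{k:\,a\in M(k)}\phi^k_a$. Sum over $a$.

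2. The graph is acyclic, so $f_a^k$ vanishes on $\mathcal D\cap\{d^k=0\}$. This set affinely spans the hyperplane $\{d^k=0\}$. Hence the affine function $f^k_a$ is a multiple of $d^k$. □

The following constants govern the covers. Let $L\in\mathbb R_+^{m\times r}$. A vector $\mu\in\mathbb R_+^m$ *blocks* column $i$ if $\mu_aL_{ai}>1$ for some row $a$. We call $L$ *admissible* if no $\mu\ge0$ with $\sum_a\mu_a=1$ blocks all columns. Admissibility is preserved when entries are decreased and when rows or columns are repeated. Define

$$\gamma_r=\sup\Big\{\min_{i\in[r]}\frac1m\sum_{a=1}^mL_{ai}\ :\ m\ge1,\ L\in\mathbb R_+^{m\times r}\text{ admissible}\Big\}.$$

### 3.2 Routings that cover $\mathcal D$

If $\mathcal D$ is a segment, two closed subsegments covering it can be trimmed to overlap in at most one point. So $opt(\mathcal F^2)=opt(\mathcal F^{2|})$ in dimension one. The equality already fails in dimension two. The cover below is the one in [12, Example 3], realized here by fractional flows.

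**Example 1.** Take links $a\in\mathbb Z_4$. For each $a$ there is a commodity $k_a$ with $M(k_a)=\{a\}$, and a commodity $k'_a$ with $M(k'_a)=\{a,a+1\}$ and constant demand 1. The remaining demands are

$$(d^{k_0},d^{k_1},d^{k_2},d^{k_3})=4(1+\xi,\,1+\zeta,\,1-\xi,\,1-\zeta),\qquad|\xi|+|\zeta|\le1 .$$

Every link needs capacity at least 8. With capacity 8, sending all $k'_a$ over the even links works when $|\xi|\le\frac12$. Sending them over the odd links works when $|\zeta|\le\frac12$. One of these conditions always holds, so $opt(\mathcal F^2)=32$.

Let $e_a$ be the vertex of $\mathcal D$ with $d^{k_a}=8$. Since $e_0+e_2=e_1+e_3$, every hyperplane leaves some pair $e_a,e_{a+1}$ in the same closed half-space. The template $y$ of that half-space requires $x_a\ge8+y_a^{k'_a}$ and $x_{a+1}\ge8+y_{a+1}^{k'_a}$. Hence $opt(\mathcal F^{2|})\ge33$.

The proof of [15, Lemma 2] separates the convex hulls of the two set differences of a cover. In Example 1, both hulls contain a relative neighbourhood of the centre of $\mathcal D$, so that step is not valid. The next theorem gives the exact loss.

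**Theorem 1.** *Let $r\ge2$.*

1. *Every instance satisfies $\gamma_r\,\mathcal X(\mathcal F^r)\subseteq\mathcal X(\mathcal F^{\rm stat})$.*
2. *For every $\varepsilon>0$ there are $c>0$ and instances with arbitrarily many arcs, costs in $\{0,1\}$, a down-closed polytope $\mathcal D$ and $opt(\mathcal F^r)>0$, such that*
$$opt(\mathcal F^{[N]})\ge(\gamma_r-\varepsilon)\,opt(\mathcal F^r)\qquad\text{for all }N\le c|A|.$$

We need three lemmas. The first estimates $\gamma_r$ with standard set covering tools, namely the greedy analysis of Chvátal [10] and random set systems. Covering problems of this kind also underlie the adaptivity gap studied by Awasthi et al. [2].

**Lemma 2.** *We have $\gamma_2=3/2$. Each $\gamma_r$ is finite, and $\gamma_r=(\frac12+o(1))\ln^2r$ as $r\to\infty$.*

*Proof.* *Two columns.* The matrix with rows $(2,1)$ and $(1,2)$ is admissible, so $\gamma_2\ge3/2$.

Conversely, let $L$ be admissible with column maxima $\Lambda_1,\Lambda_2$. We may assume that both exceed 1. No row has both entries above 1, since a unit vector $\mu$ would then block both columns. The maxima therefore lie in different rows. Placing all the weight on these two rows shows that $1/\Lambda_1+1/\Lambda_2\ge1$, that is, $(\Lambda_1-1)(\Lambda_2-1)\le1$.

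Let $\pi$ be the fraction of rows whose first entry exceeds 1. The column means are at most $1+\pi(\Lambda_1-1)$ and $1+(1-\pi)(\Lambda_2-1)$. The product of the two excesses over 1 is at most $1/4$, so one of the means is at most $3/2$.

*Upper bound.* Let $H_u=\sum_{j\le u}1/j$, and let $L$ be admissible with all column means at least $v>0$. Start with $\mu=0$ and remove columns as follows.

When $u$ columns remain, some row $a$ has sum at least $uv$ on them. Sort these entries as $l_1\ge\dots\ge l_u$. Some $s$ satisfies $sl_s\ge uv/H_u$, since otherwise their sum would be below $uv$. Add $1/l_s$ to $\mu_a$ and remove the columns of the $s$ largest entries. They now satisfy $\mu_aL_{ai}\ge1$. As $H_u/u$ is decreasing, the weight added is at most

$$\frac{sH_u}{uv}\le\frac1v\sum_{j=u-s+1}^u\frac{H_j}j .$$

At the end $\sum_a\mu_a\ge1$, since otherwise rescaling $\mu$ to total weight 1 would block all columns. Therefore

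$$v\le\sum_{j=1}^r\frac{H_j}j=\frac12\Big(H_r^2+\sum_{j=1}^r\frac1{j^2}\Big)\le\frac12H_r^2+1 .$$

*Lower bound.* Let $r$ be large and put $g=\ln r$, $q=\lfloor r/g^2\rfloor$ and $J=\lfloor g^2-9g\ln g\rfloor$. For $0\le j\le J$ define

$$s_j=\lceil g^2\exp(j/g)\rceil,\qquad p_j=\frac1{s_j}\ln\frac r{s_jg^5}.$$

The $s_j$ are increasing, with $g^2\le s_j\le r/g^6$. Consequently $p_j\le1/g$, $p_j^2s_j\le1$ and $p_jr\ge g^6$.

Fix $j\ge1$ and draw $q$ independent subsets of $[r]$, including each element independently with probability $p_j$. One subset misses a given set of size $s_j$ with probability

$$(1-p_j)^{s_j}\ge\exp(-p_js_j-p_j^2s_j)\ge\frac{s_jg^5}{3r}.$$

So the probability that some set of size $s_j$ meets all $q$ subsets is at most $\exp(s_jg-s_jg^3/4)$. By Chernoff's bound, the probability that some subset has fewer than $(1-1/g)p_jr$ elements is at most $r\exp(-g^4/2)$. Both bounds tend to 0 uniformly in $j$. We may thus fix, for each $j\in[J]$, a family avoiding both events.

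Let $w=\sum_{j=1}^J(s_j-s_{j-1})p_j$. Build a matrix with $r$ rows in which each subset of family $j$ gives a column, equal to $w/p_j$ on the subset and to 0 elsewhere. There are $Jq\le r$ columns, and we repeat some to obtain exactly $r$. Every column mean is at least $(1-1/g)w$.

Suppose that $\mu$ blocks all columns. The rows with $\mu_a>p_j/w$ meet every subset of family $j$, so there are more than $s_j$ of them. After sorting $\mu$ decreasingly, its entries in positions $s_{j-1}+1,\dots,s_j$ exceed $p_j/w$. Hence $\sum_a\mu_a>1$, and the matrix is admissible.

Finally, $1-s_{j-1}/s_j=(1+o(1))/g$ and $s_jp_j=g-j/g-O(\ln g)$, uniformly in $j$. Summing gives $w=(\frac12+o(1))g^2$. □

The second lemma turns an admissible matrix into a network.

**Lemma 3.** *Let $0<v<\gamma_r$ and $\eta>0$. There is a link network with weights of total $W$ and the following property. If the uncertainty set is the down-closure $\mathcal D_0$ of the convex hull of the star vectors, then some $x\in\mathcal X(\mathcal F^r)$ costs at most $(1+\eta)W/v$.*

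*Proof.* By scaling columns down, we obtain an admissible $L$ whose column means all equal $v$. Let $\Lambda$ be its largest entry. Repeat all rows equally often, so that their number $m$ satisfies $r\Lambda^2/(mv)\le\eta$. For each $i$, the numbers $p_i(a)=L_{ai}/(mv)$ form a probability distribution on $M=[m]$.

The commodities are the tuples $k=(a_1,\dots,a_r)\in M^r$ for which

$$W^k=mv\prod_{i=1}^rp_i(a_i)$$

is positive, and $M(k)=\{a_1,\dots,a_r\}$. Thus $W=mv$. Template $y^i$ sends $k$ over link $a_i$. For links $a\ne b$,

$$\ell_a(y^i,d_a)=mv\,p_i(a)=L_{ai},\qquad \ell_a(y^i,d_b)\le mv\,p_i(a)\sum_{j\ne i}p_j(b)\le\frac{r\Lambda^2}{mv}\le\eta .$$

Every $d\in\mathcal D_0$ satisfies $d\le\sum_b\mu_bd_b$ for a probability vector $\mu$. Choose a column $i$ that $\mu$ does not block. Then $\ell_a(y^i,d)\le\mu_aL_{ai}+\eta\le1+\eta$ for every link $a$. So capacity $1+\eta$ on each link suffices. □

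The third lemma shows that a limited number of linear measurements cannot monitor many copies of an instance at once. Moving within the kernel of the measurements is a classical device of information-based complexity [21].

**Lemma 4.** *Let $\mathcal D_0\subset\mathbb R_+^q$ be a down-closed polytope containing a strictly positive vector, and let $0<\eta<1$. There is $c_0>0$ such that, for every $n$, the polytope*

$$\mathcal D_n=\{(e_1,\dots,e_n):\text{ some }e\in\mathcal D_0\text{ satisfies }0\le e_j\le e\text{ for all }j\}$$

*contains a point $d^0$ with the following property. For every linear map $\Phi$ on $(\mathbb R^q)^n$ of rank at most $c_0n$, at least $(1-\eta)n$ indices $j$ admit an affine map $\iota_j:(1-\eta)\mathcal D_0\to\mathcal D_n$ such that $\iota_j(e)$ has $j$-th block $e$ and $\Phi\iota_j(e)=\Phi d^0$.*

*Proof.* Take a strictly positive $\bar e\in\mathcal D_0$, and put $z=\eta\bar e/2$ and $d^0=(z,\dots,z)$. Choose $0<\tau<1$ such that

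$$\sqrt{\tau/(1-\tau)}\;\|e-z\|_2\le\min_kz^k\qquad\text{for all }e\in\mathcal D_0,\tag{4}$$

and let $c_0=\eta\tau$.

Let $\Pi$ be the orthogonal projector onto $(\ker\Phi)^\perp$, let $E_j$ embed $\mathbb R^q$ as block $j$, and put $\Pi_j=E_j^\top\Pi E_j$. The matrices $\Pi_j$ are positive semidefinite, and their traces sum to $\operatorname{rank}\Phi\le\eta\tau n$. So at least $(1-\eta)n$ of them have trace at most $\tau$, and hence all eigenvalues at most $\tau$. For such a $j$ define

$$T=(I-\Pi)E_j(I-\Pi_j)^{-1}.$$

Then $\Phi T=0$, $E_j^\top T=I$ and $T^\top T=(I-\Pi_j)^{-1}$. Thus, for $h\in\mathbb R^q$, block $j$ of $Th$ equals $h$, and the other blocks have total squared norm

$$\|Th\|_2^2-\|h\|_2^2\le\frac\tau{1-\tau}\|h\|_2^2 .$$

Set $\iota_j(e)=d^0+T(e-z)$ for $e\in(1-\eta)\mathcal D_0$. Its image under $\Phi$ is $\Phi d^0$, and its block $j$ is $e$. By (4), its other blocks lie between $0$ and $2z=\eta\bar e$. All blocks are therefore non-negative and at most $e+\eta\bar e$, which lies in $\mathcal D_0$ by convexity. Hence $\iota_j(e)\in\mathcal D_n$. □

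*Proof of Theorem 1.* 1. Let $x\in\mathcal X(\mathcal F^r)$, with templates $y^1,\dots,y^r$. Assume first that $x$ is strictly positive, and consider the compact set

$$\mathcal L=\big\{\big(\ell_a(y^i,d)/x_a\big)_{i\in[r]}:a\in A,\ d\in\mathcal D\big\}\subset\mathbb R^r_+ .$$

Every matrix with rows in $\mathcal L$ is admissible. Indeed, let row $j$ come from $(a_j,d_j)$ and let $\mu$ be a probability vector. Some $y^i$ serves $d=\sum_j\mu_jd_j\in\mathcal D$. Then

$$\mu_j\,\ell_{a_j}(y^i,d_j)\le\ell_{a_j}(y^i,d)\le x_{a_j}\qquad\text{for all }j,$$

so $\mu$ does not block column $i$.

It follows that every convex combination of points of $\mathcal L$ with rational weights has a coordinate at most $\gamma_r$. By continuity, so does every point of $\operatorname{conv}\mathcal L$. The minimax theorem now gives a probability vector $\lambda$ with $\sum_i\lambda_il_i\le\gamma_r$ for all $l\in\mathcal L$. The template $\sum_i\lambda_iy^i$ serves all of $\mathcal D$ within capacity $\gamma_rx$.

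For general $x$, apply this to $x+\delta\mathbf 1$ and take a limit point of the vectors $\lambda$ as $\delta\downarrow0$.

2. Choose $0<v<\gamma_r$ and $0<\eta<1$ with $v(1-\eta)^2/(1+\eta)\ge\gamma_r-\varepsilon$. Take $n$ disjoint copies of the network of Lemma 3, with the uncertainty set $\mathcal D_n$ of Lemma 4. That lemma applies because the average of the star vectors is strictly positive.

If $y^i$ serves $e\in\mathcal D_0$, then using $y^i$ in every copy serves each $(e_1,\dots,e_n)$ with $0\le e_j\le e$. Hence

$$opt(\mathcal F^r)\le(1+\eta)nW/v .$$

Let $c$ be $c_0$ divided by the number of arcs in one copy. Let $N\le c|A|=c_0n$ and $x\in\mathcal X(\mathcal F^{[N]})$. Consider a region $R$ containing $d^0$, with its routing $f$. Let $\Phi$ collect the linear parts of the inequalities defining $R$. Every $d$ with $\Phi d=\Phi d^0$ lies in $R$, so each map $\iota_j$ of Lemma 4 takes values in $\mathcal D_n\cap R$.

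Restricted to copy $j$, the function $f\circ\iota_j$ is an affine or local routing on $(1-\eta)\mathcal D_0$ that respects the capacities $x$. By Lemma 1.2 it is local in either case. By Lemma 1.1, with weights $(1-\eta)W^k$, copy $j$ costs at least $(1-\eta)W$. Summing over these copies gives

$$opt(\mathcal F^{[N]})\ge(1-\eta)^2nW,$$

which proves the required inequality. Finally, $opt(\mathcal F^r)>0$ by part 1, because $opt(\mathcal F^{\rm stat})\ge opt(\mathcal F^{[N]})>0$. □

Theorem 1 determines the ratio for every framework that lies between $\mathcal F^{\rm stat}$ and some $\mathcal F^{[N]}$ with $N$ fixed.

**Corollary 1.** *We have $\rho(\mathcal F^{2|},\mathcal F^2)=3/2$. For all $r\ge2$ and $N\ge0$, we have $\rho(\mathcal F^{\rm stat},\mathcal F^r)=\rho(\mathcal F^{[N]},\mathcal F^r)=\gamma_r$. The worst-case ratio between convex partitions into at most $r$ cells and $\mathcal F^r$ is also $\gamma_r$.*

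The hardness of $\mathcal F^2$ in [15, Corollary 2] was deduced from the equality of costs, so it needs another proof. Scutellà [20] studies the hardness of related generalizations of static routing. We give a direct reduction that also settles the approximation factor.

We use the following theorem of Bansal and Khot [4]. Assume the Unique Games Conjecture and fix $\eta,\delta>0$. Given an $n$-vertex graph with two disjoint independent sets of size at least $(\frac12-\eta)n$ each, it is $\mathcal{NP}$-hard to find an independent set of size $\delta n$. A proof of the conjecture is announced in [13], but we keep it as a hypothesis.

**Theorem 2.** *Let $\mathcal F'\in\{\mathcal F^2,\mathcal F^{2|}\}$, and let $\mathcal D$ be a polytope given by its vertices or by linear inequalities.*

1. *Capacities and templates of cost at most $\frac32\,opt(\mathcal F')$ can be found in polynomial time.*
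2. *Computing $opt(\mathcal F')$ is $\mathcal{NP}$-hard, even if $\mathcal D$ is a simplex.*
3. *Under the Unique Games Conjecture, for each fixed $\varepsilon>0$, finding capacities and templates of cost at most $(\frac32-\varepsilon)\,opt(\mathcal F')$ is $\mathcal{NP}$-hard, even if $\mathcal D$ is a simplex.*

*Proof.* An optimal static solution can be computed in polynomial time [6]. Part 1 then follows from (1), Theorem 1 and Lemma 2.

For the other parts, let $\mathcal B_m$ be the following link network. Its links form two sets $P,Q$ of size $m$. Each link $a$ has a commodity of weight 1, also denoted $a$, that can use only this link. Each pair $(p,q)\in P\times Q$ has a commodity of weight $1/m$ that can use $p$ or $q$. The total weight is $3m$. Suppose that $d\le\sum_a\mu_ad_a$ with $\mu\ge0$, and that $y$ sends every pair commodity over $P$. Then $d^a\le\mu_a$ for every link $a$, and

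$$\ell_p(y,d)\le d^p+\mu_p+\frac1m\sum_{q\in Q}\mu_q\quad(p\in P),\qquad \ell_q(y,d)\le\mu_q\quad(q\in Q).\tag{5}$$

The symmetric bounds hold if the pairs are sent over $Q$.

Let $G'$ be a graph with $n\ge5$ vertices, and let $\nu$ be the largest size of a union of two independent sets of $G'$. Put $m=n^2$. For each vertex $u$, take a copy of $\mathcal B_m$ with links $P_u\cup Q_u$. Call two distinct links *compatible* if they lie in the same $P_u$, or in the same $Q_u$, or in $P_u$ and $Q_{u'}$ for adjacent vertices $u,u'$.

The *scenarios* are the star vectors $d_a$ and the sums $d_a+d_b$ over compatible pairs. For each scenario, add a marker commodity on a separate free arc, with demand 1 in this scenario and 0 in the others. Let $\mathcal D$ be the convex hull of the marked scenarios. It is a simplex whose barycentric coordinates are the marker demands. We show that

$$m(3n-\nu)\le opt(\mathcal F^2)\le opt(\mathcal F^{2|})\le m(3n-\nu)+4n.\tag{6}$$

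*Upper bound.* Let $I_1,I_2$ be disjoint independent sets of total size $\nu$. Put

$$S_1=\bigcup_{u\in I_1}P_u\cup\bigcup_{u\in I_2}Q_u,\qquad S_2=\bigcup_{u\in I_1}Q_u\cup\bigcup_{u\in I_2}P_u .$$

No link of $S_1$ is compatible with a link of $S_2$. Let $\sigma(d)$ be the total marker demand of the scenarios involving a link of $S_1$.

Apart from the markers, each $d\in\mathcal D$ equals $\sum_a\mu_ad_a$, where $\mu_a$ is the total weight of the scenarios involving $a$. Thus $\mu_a\le1$ and $\sum_a\mu_a\le2$. Moreover, $\mu_a\le\sigma(d)$ on $S_1$ and $\mu_a\le1-\sigma(d)$ on $S_2$.

In the copies indexed by $I_1\cup I_2$, send the pairs over $S_1$ when $\sigma(d)\le\frac12$, and over $S_2$ when $\sigma(d)\ge\frac12$. By (5), capacity $1+2/m$ per link suffices, at cost $2m+4$ per copy. In each other copy, always send the pairs over $P_u$, at cost $3m+2$. This gives the upper bound.

*Lower bound.* Let $x\in\mathcal X(\mathcal F^2)$, with templates $y^1,y^2$. Let $O_i$ be the set of links $a$ with $\ell_a(y^i,d_a)>x_a$. Any $a\in O_1$ and $b\in O_2$ are distinct and not compatible, since otherwise neither template would serve the scenario $d_a$ or $d_a+d_b$.

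Every copy costs at least $2m$, because of its single-link commodities. A copy disjoint from some $O_i$ costs at least $\sum_a\ell_a(y^i,d_a)=3m$, where the sum runs over its links.

If copy $u$ meets both sets, then either $O_1$ meets $P_u$ and $O_2$ meets $Q_u$, or $O_1$ meets $Q_u$ and $O_2$ meets $P_u$. By the definition of compatibility, the vertices of each of these two types form an independent set. So at most $\nu$ copies meet both sets, and (6) follows.

Since $4n<m$, either optimal cost determines $\nu$. Computing $\nu$ is $\mathcal{NP}$-hard: for the complete join of two copies of a graph, it is twice the independence number of that graph. This proves part 2.

For part 3, suppose that $\nu\ge(1-2\eta)n$. For $\eta$ small and $n$ large, (6) shows that a $(\frac32-\varepsilon)$-approximate solution costs at most $(3-\varepsilon)mn$. At least $\varepsilon n$ copies then meet both $O_1$ and $O_2$. The larger type is an independent set of size at least $\varepsilon n/2$, and it can be read off from $x,y^1,y^2$. The theorem of Bansal and Khot concludes the proof. □

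### 3.3 Volume and affine routings

By (2), $\mathcal F^{\rm VG}$ is never more expensive than $\mathcal F^{\rm VS}$. We prove a sharp converse, and show that free thresholds do not improve its constant.

**Theorem 3.** *Every instance satisfies $2\,\mathcal X(\mathcal F^{\rm VG})\subseteq\mathcal X(\mathcal F^{\rm VS})$. Moreover, $\rho(\mathcal F^{\rm VS},\mathcal F^{\rm VG})=\rho(\mathcal F^{\rm V},\mathcal F^{\rm VG})=2$.*

*Proof.* Let $x$ support $\mathcal D$ with $f\in\mathcal F^{\rm VG}$, given by $y^1,y^2$, and fix $\bar d\in\mathcal D$. Put $\bar y^k=f^k(\bar d)/\bar d^k$ if $\bar d^k>0$. Otherwise $d^k_{\min}=0$, and we take any unit flow $\bar y^k$. For all $d\in\mathcal D$,

$$\bar y^kd^k_{\min}\le f^k(\bar d),\qquad y^{2k}(d^k-d^k_{\min})\le y^{2k}d^k_{\max}\theta^k\le f^k(d).$$

Summing over $k$ shows that the routing of $\mathcal F^{\rm VS}$ with templates $\bar y,y^2$ fits within $2x$. By (2), both ratios are at most 2.

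For the lower bound, fix $0<\delta<1$ and $m\ge3$. Take links $[m]$ and one commodity for each ordered pair $(a,b)$ of distinct links, with $M(a,b)=\{a,b\}$. Let $\mathcal D=\operatorname{conv}\{e_1,\dots,e_m\}$, where the demand of $(a,b)$ is

- $1$ in $e_a$,
- $\delta(2-\delta)$ in $e_b$,
- $\delta$ in every other $e_j$.

The corresponding values of $\theta^{(a,b)}$ are $1$, $\delta$ and $0$.

Consider the routing of $\mathcal F^{\rm VG}$ in which $y^1$ sends $(a,b)$ over $a$ and $y^2$ sends it over $b$. Link $a$ carries $(m-1)\delta$ at $e_a$, and at most $(m-1)\delta+1$ at every other $e_j$. The routing is affine, so $opt(\mathcal F^{\rm VG})\le m(m-1)\delta+m$.

In a routing of $\mathcal F^{\rm V}$, every arc flow is non-decreasing in the commodity's own demand. Hence $k=(a,b)$ satisfies

$$f^k_a(e_a)+f^k_b(e_b)\ge f^k_a(e_b)+f^k_b(e_b)=\delta(2-\delta).$$

Adding the capacity constraints of each link $a$ at $e_a$ gives $opt(\mathcal F^{\rm VS})\ge opt(\mathcal F^{\rm V})\ge m(m-1)\delta(2-\delta)$. Let $m\to\infty$ and then $\delta\to0$. □

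## 4 Non-comparable routings

Poss [15] presents examples in which each of $\mathcal F^2$, $\mathcal F^{\rm V}$ and $\mathcal F^{\rm aff}$ is cheaper than the other two. The following examples show how large these advantages can be.

### 4.1 A hyperplane can gain a factor approaching 3/2 over volume and affine routings

Take the network $\mathcal B_m$ from the proof of Theorem 2, and let $\mathcal D$ be the down-closure of the convex hull of its star vectors. By Lemma 1, every local or affine routing costs at least $3m$.

Let $d\le\sum_a\mu_ad_a$ for a probability vector $\mu$. If $\sum_{p\in P}d^p\le\sum_{q\in Q}d^q$, send the pairs over $P$. For each $p\in P$ we have $d^p\le\sum_{q\in Q}\mu_q\le1-\mu_p$, so (5) bounds all link loads by $1+1/m$. On the other side of the hyperplane, send the pairs over $Q$. Thus $opt(\mathcal F^{2|})\le2m+2$.

### 4.2 Volume routing can gain an unbounded factor

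Take $m^2$ commodities. Each can use a private link of cost 1 or a common link of cost $m$. Let

$$\mathcal D=\Big\{\mathbf 1+m\theta:\ \theta\ge0,\ \sum_k\theta^k\le1\Big\},$$

which is a polytope of Bertsimas and Sim [9].

Sending one unit over each private link and all excess over the common link gives $opt(\mathcal F^{\rm VS})\le2m^2$. A template that sends a fraction $\pi_k$ of commodity $k$ privately costs at least

$$(m+1)\sum_k\pi_k+m\sum_k(1-\pi_k)\ge m^3 .$$

By Theorem 1, $opt(\mathcal F^2)\ge\frac23m^3$.

Now replace $\mathcal D$ by its down-closure. With thresholds $h^k=1$, the same rule gives $opt(\mathcal F^{\rm V})\le2m^2$. However, Lemma 1.2 gives $opt(\mathcal F^{\rm aff})=opt(\mathcal F^{\rm stat})\ge m^3$.

### 4.3 Affine routing can gain an unbounded factor

We use essentially the example of Azar et al. [3]. Take $m\ge3$ links and a commodity of weight 1 for each unordered pair of links. Let $\mathcal D$ be the convex hull of the star vectors. Every local routing costs at least $\binom m2$ by Lemma 1, and $opt(\mathcal F^2)\ge\frac23\binom m2$ by Theorem 1.

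At $d=\sum_a\mu_ad_a$, the pair $\{a,b\}$ has demand $\mu_a+\mu_b$. Send $\mu_a$ over link $b$ and $\mu_b$ over link $a$. This routing is affine, because $\mu_a=(d^{ab}+d^{aj}-d^{bj})/2$ for distinct $a,b,j$. Link $a$ carries $\sum_{b\ne a}\mu_b\le1$, so $opt(\mathcal F^{\rm aff})\le m$.

### 4.4 The complete comparison

**Theorem 4.** *For directed networks with non-negative costs and compact convex uncertainty sets, the ratios $\rho(\mathcal F',\mathcal F^*)$ are those of Table 1.*

*Proof.* All routing sets have the same cost on a single arc, so every ratio is at least 1. The entries equal to 1 then follow from (1) and (2), and those equal to 2 from Theorem 3.

The entries equal to $3/2$ are upper bounds by (1), (2) and Theorem 1. They are tight by Corollary 1 and Section 4.1.

The first example of Section 4.2 gives the infinite entries of columns VS and VG. Its down-closure gives those of column V, and Section 4.3 gives those of column aff. □

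For each infinite entry, these examples have ratio $\Omega(\sqrt{|K|})$. For polytopes, this order is optimal by the bound of Al-Najjar et al. [1] quoted in the introduction.

## 5 Concluding remarks

In the worst case, replacing a cover by a hyperplane loses the entire benefit of the second template. The same holds for any number of templates, and for regions defined by a small linear number of inequalities, even when each region has its own affine or volume routing. On the other hand, this benefit is at most $\gamma_r$ for every network size, whereas the benefit of volume and affine routings is unbounded.

Three questions remain open. We know $\gamma_r$ in closed form only for $r=2$. Our nearly tight instances have large dimension, and we have not determined the worst ratio between $\mathcal F^{2|}$ and $\mathcal F^2$ in a fixed dimension of at least two. Nor have we determined that ratio for the polytopes of Bertsimas and Sim.
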